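\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\title{A short proof of moment convergence for estimators of ergodic linear SDEs under partial and discrete observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{K} proved asymptotic normality and convergence of moments for a two-step quasi-maximum likelihood estimator in a linear model driven by a hidden Ornstein--Uhlenbeck process. We give a short proof under weaker assumptions. Cauchy's formula writes the quasi-likelihood as a bounded linear function of two statistics that contain no parameter, and It\^o's formula controls these statistics. We also correct the printed formulas for the asymptotic covariance matrices.
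\end{abstract}

\section{Introduction}
Let $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfy the usual conditions and carry independent $\{\mathcal F_t\}$-Wiener processes $W^1$ and $W^2$ of dimensions $d_1$ and $d_2$. We study the system
\begin{align}
dX_t&=-a(\theta_2)X_t\,dt+b(\theta_2)\,dW^1_t,\label{X}\\
dY_t&=c(\theta_2)X_t\,dt+\sigma(\theta_1)\,dW^2_t\label{Y}
\end{align}
in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with known matrix functions $a,b,c,\sigma$. The state $X$ is hidden, and $\theta=(\theta_1,\theta_2)$ is to be estimated from the values of $Y$ on a grid.

Write a prime for the transpose, put $\Sigma=\sigma\sigma'$, and call a square matrix \emph{positive stable} if all its eigenvalues have positive real parts. The estimator is built on the steady-state Kalman--Bucy filter, whose definition requires the following classical fact.

\begin{theorem}[{a special case of \citealp[Corollary 13.8]{ZDG}}]\label{ARE-thm}
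If $a$ is positive stable and $\sigma$ is invertible, then the algebraic Riccati equation
\begin{equation}\label{ARE}
a\gamma+\gamma a'+\gamma c'\Sigma^{-1}c\gamma-bb'=0
\end{equation}
has a symmetric solution $\gamma_+$ for which $\alpha=a+\gamma_+c'\Sigma^{-1}c$ is positive stable.
\end{theorem}

For scalar systems observed continuously, the asymptotic theory is developed in \citet{Ku04,Ku19}, and \citet{GG} allow feedback from the observed component to the hidden one. The multidimensional case with discrete observations is due to \citet{K}, whose theorems we reprove. The original proof, the only one we know, has about thirty auxiliary statements. It uses the Kalman--Bucy theorem, exponential convergence of the Riccati differential equation, and a chain of approximate filters compared through Sobolev's inequality. It concludes with the quasi-likelihood analysis of \citet{Y11}, which rests on a polynomial type large deviation inequality, as does the simplified version in \citet{Y21}.

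None of these tools is needed here. The filter depends on time only through the kernel $e^{-\alpha(\theta)t}$, and Cauchy's formula
\begin{equation}\label{Cauchy}
e^{-\alpha(\theta)t}=\frac1{2\pi\mathrm i}\oint (zI-\alpha(\theta))^{-1}e^{-zt}\,dz
\end{equation}
holds with one contour for all $\theta$. It therefore suffices to filter the data with the scalar kernels $e^{-zt}$. A bound for the resulting statistics bounds the quasi-likelihood and its derivatives uniformly in $\theta$. It also covers the substitution of an estimator for $\theta_1$, although that estimator is not adapted. A pathwise inequality then passes from the quasi-likelihood to its maximizer.

Several ingredients are borrowed. Treating a contrast as a linear function of a parameter-free statistic is familiar from Whittle's method, where the statistic is the periodogram \citep{H}. Comparison with a stationary predictor is standard for state space models; see for example \citet{SS}. Lemma \ref{argmax} is a version of a known localization argument: see \citet{Ge} for ARMA models, and \citet{N}, who obtains moment convergence for fully observed diffusions from compactness of the parameter space. Lemma \ref{innov} is the stationary case of the innovation theorem \citep{Ka}. Stacking the state and its filters into one linear system is also done by \citet{GG}. Both lemmas are proved below. Our contribution is to use \eqref{Cauchy} to reduce the whole problem to them and to two elementary estimates.

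Section \ref{s2} states the theorems, and Sections \ref{s3} and \ref{s4} prove them. Section \ref{s5} evaluates the information matrix when $d_1=d_2=1$.

\section{Notations, assumptions and main results}\label{s2}
Let $\Theta_i\subset\mathbb R^{q_i}$ $(i=1,2)$ be bounded open sets, and let $\theta^*=(\theta_1^*,\theta_2^*)\in\Theta=\Theta_1\times\Theta_2$. From now on $(X,Y)$ solves \eqref{X}--\eqref{Y} with $\theta=\theta^*$, and $X_0$ is $\mathcal F_0$-measurable with finite moments of all orders. The data are $Y_{t_0},\dots,Y_{t_n}$, where $t_i=ih_n$. Our notation is as follows.
\begin{itemize}
\item $h=h_n$ and $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$.
\item $|A|$ is the Frobenius norm. The prime never includes complex conjugation.
\item A star means evaluation at $\theta^*$. We put $\tau=({\sigma^*}')^{-1}$, so that $\tau\tau'={\Sigma^*}^{-1}$.
\item $\xi=O_*(\rho)$ means that $E[|\xi|^p]^{1/p}\le C_p\rho$ for every $p\ge2$, with $C_p$ independent of $n$ and of all time and contour variables. By H\"older's inequality, $O_*(\rho_1)O_*(\rho_2)=O_*(\rho_1\rho_2)$.
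\item $\mathcal E=C(\overline\Theta)\cap C^2(\Theta)$. We fix a closed ball $\mathcal B\subset\Theta$ centred at $\theta^*$ and put
\[
\|F\|_{\mathcal E}=\sup_{\overline\Theta}|F|+\sup_{\mathcal B}\bigl(|\partial_\theta F|+|\partial_\theta^2F|\bigr).
\]
\end{itemize}

We make the following assumptions.
\begin{description}
\item[{[H1]}] $h\le1$, $nh\to\infty$ and $nh^2\to0$.
\item[{[H2]}] The entries of $a,b,c,\sigma$ belong to $\mathcal E$.
\item[{[H3]}] For every $\theta\in\overline\Theta$, $a(\theta_2)$ is positive stable and $\sigma(\theta_1)$ is invertible.
\end{description}
Theorem \ref{ARE-thm} then provides $\gamma_+(\theta)$. By Lemma \ref{smooth} below, it is the maximal solution of \eqref{ARE} and has entries in $\mathcal E$. Put $\gamma^*=\gamma_+(\theta^*)$ and
\[
K(\theta)=\gamma_+(\theta)c(\theta_2)'\Sigma(\theta_1)^{-1},\qquad
\alpha(\theta)=a(\theta_2)+K(\theta)c(\theta_2).
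\]
With unstarred matrices evaluated at $(\theta_1^*,\theta_2)$, define
\begin{align*}
\Psi(s)&=c^*e^{-a^*s}\gamma^*{c^*}',\\
\Phi(\theta_2,s)&=ce^{-\alpha s}\gamma_+c'+\int_0^sce^{-\alpha u}K\,\Psi(s-u)\,du,
\end{align*}
and
\begin{align*}
\mathbb Y_1(\theta_1)&=-\frac12\Bigl\{\Tr\bigl(\Sigma(\theta_1)^{-1}\Sigma^*\bigr)-d_2+\log\frac{\det\Sigma(\theta_1)}{\det\Sigma^*}\Bigr\},\\
\mathbb Y_2(\theta_2)&=-\frac12\int_0^\infty\bigl|\tau'\{\Phi(\theta_2,s)-\Psi(s)\}\tau\bigr|^2ds.
\end{align*}
The last assumption is identifiability.
\begin{description}
\item[{[H4]}] For some $\chi>0$, $\mathbb Y_i(\theta_i)\le-\chi|\theta_i-\theta_i^*|^2$ on $\Theta_i$ $(i=1,2)$.
\end{description}

The first quasi-log-likelihood and its information matrix are
\begin{align*}
\mathbb H^1_n(\theta_1)&=-\frac12\sum_{i=1}^n\Bigl\{\frac1h\Delta_iY'\,\Sigma(\theta_1)^{-1}\Delta_iY+\log\det\Sigma(\theta_1)\Bigr\},\\
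\Gamma^1_{kl}&=\frac12\Tr\bigl\{{\Sigma^*}^{-1}\partial_k\Sigma(\theta_1^*)\,{\Sigma^*}^{-1}\partial_l\Sigma(\theta_1^*)\bigr\},
\end{align*}
where $\partial_k$ is the derivative in the $k$-th coordinate of the parameter being estimated.

\begin{theorem}\label{main1}
Assume {\rm[H1]--[H4]}, and let $\hat\theta_1^n$ be a measurable maximizer of $\mathbb H_n^1$ on $\overline\Theta_1$. Then $\Gamma^1$ is positive definite, and for every continuous $f:\mathbb R^{q_1}\to\mathbb R$ of at most polynomial growth,
\[
E\bigl[f\bigl(\sqrt n(\hat\theta_1^n-\theta_1^*)\bigr)\bigr]\to E[f(Z)],\qquad Z\sim N\bigl(0,(\Gamma^1)^{-1}\bigr).
\]
In particular, $\sqrt n(\hat\theta_1^n-\theta_1^*)\xrightarrow{d}Z$.
\end{theorem}

For the second step, fix any $m_0\in\mathbb R^{d_1}$. The discretized predictor of the drift of $Y$, the quasi-log-likelihood and the information matrix are
\begin{align*}
M_i^n(\theta)&=c(\theta_2)\Bigl\{e^{-\alpha(\theta)t_i}m_0+\sum_{j=1}^ie^{-\alpha(\theta)(t_i-t_{j-1})}K(\theta)\Delta_jY\Bigr\},\\
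\mathbb H_n^2(\theta)&=\sum_{i=1}^nM_{i-1}^n(\theta)'\,\Sigma(\theta_1)^{-1}\Bigl\{\Delta_iY-\frac h2M_{i-1}^n(\theta)\Bigr\},\\
\Gamma^2_{kl}&=\int_0^\infty\Tr\bigl\{{\Sigma^*}^{-1}\partial_k\Phi(\theta_2^*,s)\,{\Sigma^*}^{-1}\partial_l\Phi(\theta_2^*,s)'\bigr\}\,ds.
\end{align*}
The main theorem is the following.

\begin{theorem}\label{main2}
Assume {\rm[H1]--[H4]}, and let $\hat\theta_2^n$ be a measurable maximizer of $\mathbb H_n^2(\hat\theta_1^n,\cdot)$ on $\overline\Theta_2$. Then $\Gamma^2$ is positive definite, and for every continuous $f:\mathbb R^{q_2}\to\mathbb R$ of at most polynomial growth,
\[
E\bigl[f\bigl(\sqrt{t_n}(\hat\theta_2^n-\theta_2^*)\bigr)\bigr]\to E[f(Z)],\qquad Z\sim N\bigl(0,(\Gamma^2)^{-1}\bigr).
\]
In particular, $\sqrt{t_n}(\hat\theta_2^n-\theta_2^*)\xrightarrow{d}Z$.
\end{theorem}

\begin{remark}
These are Theorems 2.1 and 2.2 of \citet{K}, for the same estimators. Conditions [H1] and [H4] are [A1] and [A5] there, while [H2] and [H3] follow from [A2] and [A3]. We do not need third or fourth derivatives, a Sobolev inequality on $\Theta$, invertibility of $b$, the controllability and spectral condition [A4], or a Gaussian initial state.
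\end{remark}

\begin{remark}\label{corr}
Three formulas in the arXiv version of March 2022, to which all our references apply, need correction.

(1) In $\mathbb Y_1$ the constant $d_1$ should be $d_2$, so that $\mathbb Y_1(\theta_1^*)=0$.

(2) $\Gamma^1_{kl}$ is printed as $\frac12\Tr({\Sigma^*}^{-1}\partial_k\Sigma)\Tr({\Sigma^*}^{-1}\partial_l\Sigma)$. This agrees with ours for $d_2=1$ but is wrong in general. For $d_2=2$ and $\Sigma=\theta_1I$, the estimator is the mean of two asymptotically independent realized variances. Its asymptotic variance is ${\theta_1^*}^2$, whereas the printed formula gives ${\theta_1^*}^2/2$.

(3) The general formula (2.16) for $\Gamma^2$ lacks one factor ${\Sigma^*}^{-1}$. The matrix above is minus the Hessian of that paper's $\mathbb Y_2$, and it agrees with that paper's final one-dimensional formula (see Section \ref{s5}).
\end{remark}

\section{Proof of Theorem \ref{main1}}\label{s3}
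We may suppose that $t_n\ge1$. If $\xi_t=O_*(\rho_t)$ is progressively measurable and $W$ is a Wiener process, the inequalities of Minkowski and Burkholder--Davis--Gundy give, on any time interval,
\begin{equation}\label{BDG}
\int\xi_t\,dt=O_*\Bigl(\int\rho_t\,dt\Bigr),\qquad
\int\xi_t\,dW_t=O_*\Bigl(\Bigl(\int\rho_t^2\,dt\Bigr)^{1/2}\Bigr).
\end{equation}
Thus $X_t=e^{-a^*t}X_0+\int_0^te^{-a^*(t-s)}b^*dW_s^1=O_*(1)$, and consequently
\begin{equation}\label{dY}
\int\xi_t\,dY_t=O_*\Bigl(\int\rho_t\,dt+\Bigl(\int\rho_t^2\,dt\Bigr)^{1/2}\Bigr).
\end{equation}

The next lemma serves for both theorems. It remains true, of course, when the indices $1$ and $2$ are exchanged.

\begin{lemma}\label{argmax}
Let $G$ be a deterministic and $G_n$ a random real function in $\mathcal E$. Let $\vartheta^n=(\vartheta_1^n,\vartheta_2^n)$ be a random point of $\overline\Theta$ such that $\vartheta_2^n$ maximizes $G_n(\vartheta_1^n,\cdot)$ on $\overline\Theta_2$. Put $\Gamma=-\partial_{\theta_2}^2G(\theta^*)$. Suppose that, for some $\chi>0$ and $r_n\to\infty$,
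\begin{enumerate}
\item[\rm(i)] $G(\theta_1^*,\theta_2)-G(\theta^*)\le-\chi|\theta_2-\theta_2^*|^2$ on $\Theta_2$;
\item[\rm(ii)] $\|G_n-G\|_{\mathcal E}=O_*(r_n^{-1})$, and $\vartheta_1^n-\theta_1^*=O_*(\rho_n)$ with $r_n\rho_n\to0$;
\item[\rm(iii)] $r_n\partial_{\theta_2}G_n(\theta^*)\xrightarrow{d}N(0,\Gamma)$.
\end{enumerate}
Then $\Gamma$ is positive definite, and $E[f(r_n(\vartheta_2^n-\theta_2^*))]\to E[f(Z)]$ with $Z\sim N(0,\Gamma^{-1})$ for every continuous $f$ of at most polynomial growth.
\end{lemma}

\begin{proof}
Condition (i) extends to $\overline\Theta_2$ and gives $\partial_{\theta_2}G(\theta^*)=0$ and $\Gamma\ge2\chi I$. Choose an open ball $\mathcal B_0\subset\mathcal B$ centred at $\theta^*$ on which $-\partial^2_{\theta_2}G\ge\chi I$. Let $\omega$ be the modulus of continuity of $G$ on $\overline\Theta$, and put
\[
\epsilon_n=\|G_n-G\|_{\mathcal E}+|\vartheta_1^n-\theta_1^*|=O_*(r_n^{-1}).
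\]
Since $G_n(\vartheta_1^n,\theta_2^*)\le G_n(\vartheta^n)$,
\[
\chi|\vartheta_2^n-\theta_2^*|^2\le G(\theta^*)-G(\theta_1^*,\vartheta_2^n)\le2\epsilon_n+2\omega(\epsilon_n).
\]
Hence $\vartheta^n\to\theta^*$ in probability, and there is a constant $\delta\in(0,\chi/2)$ such that $\vartheta^n\in\mathcal B_0$ on the event $\{\epsilon_n\le\delta\}$. On this event $\partial_{\theta_2}G_n(\vartheta^n)=0$, so
\begin{equation}\label{Taylor}
J_n(\vartheta_2^n-\theta_2^*)=\partial_{\theta_2}G_n(\theta^*)+L_n(\vartheta_1^n-\theta_1^*),
\end{equation}
where $J_n$ and $L_n$ are the averages of $-\partial^2_{\theta_2}G_n$ and $\partial_{\theta_1}\partial_{\theta_2}G_n$ over the segment from $\theta^*$ to $\vartheta^n$. There $J_n\ge\frac\chi2I$, $|L_n|\le\|G\|_{\mathcal E}+\delta$ and $|\partial_{\theta_2}G_n(\theta^*)|\le\epsilon_n$. Therefore
\[
|\vartheta_2^n-\theta_2^*|\le C\epsilon_n
\]
with a deterministic $C$. On $\{\epsilon_n>\delta\}$ the same inequality holds with $C=\operatorname{diam}(\Theta_2)/\delta$. Thus $r_n(\vartheta_2^n-\theta_2^*)=O_*(1)$, and the variables $f(r_n(\vartheta_2^n-\theta_2^*))$ are uniformly integrable.

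Finally, $P(\epsilon_n\le\delta)\to1$ and $J_n\to\Gamma$ in probability. So \eqref{Taylor}, (ii) and (iii) give $r_n(\vartheta_2^n-\theta_2^*)\xrightarrow{d}Z$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main1}]
With $\hat\Sigma_n=t_n^{-1}\sum_{i=1}^n\Delta_iY\Delta_iY'$, we have
\[
G_n(\theta):=\frac1n\mathbb H_n^1(\theta_1)=-\frac12\bigl\{\Tr(\Sigma(\theta_1)^{-1}\hat\Sigma_n)+\log\det\Sigma(\theta_1)\bigr\}.
\]
Define $G$ by replacing $\hat\Sigma_n$ with $\Sigma^*$. We apply Lemma \ref{argmax} with the indices exchanged, $\vartheta^n=(\hat\theta_1^n,\theta_2^*)$ and $r_n=\sqrt n$. Since $G-G(\theta^*)=\mathbb Y_1$, condition (i) is [H4].

Write $\Delta_iY=\xi_i+\sqrt h\,\sigma^*\zeta_i$. Here $\xi_i=c^*\int_{t_{i-1}}^{t_i}X_t\,dt=O_*(h)$, and the $\zeta_i=h^{-1/2}\Delta_iW^2$ are independent standard normal vectors. Because $X$ is independent of $W^2$, we may use \eqref{BDG} in the filtration generated by $W^2$ and the whole path of $X$. This gives $\sum_i\xi_i(\Delta_iW^2)'=O_*(h\sqrt{t_n})$. Also $\sum_i\xi_i\xi_i'=O_*(ht_n)$, and hence
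\begin{equation}\label{RV}
\hat\Sigma_n-\Sigma^*=\sigma^*\Bigl\{\frac1n\sum_{i=1}^n(\zeta_i\zeta_i'-I)\Bigr\}{\sigma^*}'+O_*(h).
\end{equation}
The average is $O_*(n^{-1/2})$ by Burkholder's inequality, and $h=o(n^{-1/2})$. As $\|G_n-G\|_{\mathcal E}\le C|\hat\Sigma_n-\Sigma^*|$, condition (ii) follows.

Next, $\partial_kG_n=\frac12\Tr\{\Sigma^{-1}(\partial_k\Sigma)\Sigma^{-1}(\hat\Sigma_n-\Sigma)\}$. The same formula for $G$ shows that $-\partial_{\theta_1}^2G(\theta^*)=\Gamma^1$. With the symmetric matrices $A_k=\tau'\partial_k\Sigma(\theta_1^*)\tau$, \eqref{RV} gives
\[
\sqrt n\,\partial_kG_n(\theta^*)=\frac1{2\sqrt n}\sum_{i=1}^n(\zeta_i'A_k\zeta_i-\Tr A_k)+O_*(\sqrt n\,h).
\]
Since $\operatorname{Cov}(\zeta_1'A_k\zeta_1,\zeta_1'A_l\zeta_1)=2\Tr(A_kA_l)=4\Gamma^1_{kl}$, the classical central limit theorem gives (iii).
\end{proof}

\section{Proof of Theorem \ref{main2}}\label{s4}
We recall two facts about a positive stable matrix $A$, real or complex. First, the map $\mathcal L_A:H\mapsto AH+HA'$ has the inverse
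\[
\mathcal L_A^{-1}H=\int_0^\infty e^{-At}He^{-A't}\,dt.
\]
Second, if $W$ is a two-sided Wiener process, the only $L^2$-bounded solution of $dV_t=-AV_t\,dt+D\,dW_t$ on $\mathbb R$ is $V_t=\int_{-\infty}^te^{-A(t-s)}D\,dW_s$. It is stationary, with $E[V_tV_t']=\mathcal L_A^{-1}(DD')$.

\begin{lemma}\label{smooth}
The solution $\gamma_+$ in Theorem \ref{ARE-thm} is unique, is the maximal symmetric solution of \eqref{ARE}, and depends smoothly on $(a,b,c,\sigma)$. In particular, the entries of $\gamma_+(\theta)$, $K(\theta)$ and $\alpha(\theta)$ belong to $\mathcal E$.
\end{lemma}

\begin{proof}
Let $F(\gamma)$ be the left-hand side of \eqref{ARE}. For symmetric $H$,
\[
F(\gamma_++H)=\mathcal L_\alpha H+Hc'\Sigma^{-1}cH.
\]
If this vanishes, then $H=-\mathcal L_\alpha^{-1}(Hc'\Sigma^{-1}cH)\le0$. This proves maximality, and hence uniqueness. The derivative of $F$ at $\gamma_+$ is $\mathcal L_\alpha$, which is invertible on symmetric matrices. The implicit function theorem gives a smooth local branch of symmetric solutions. Positive stability is an open condition, so by uniqueness this branch is $\gamma_+$.
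\end{proof}

By compactness, the eigenvalues of all the matrices $\alpha(\theta)$, $\theta\in\overline\Theta$, lie strictly inside one rectangular contour $\mathcal C$ in the open right half-plane. All contour integrals are over $\mathcal C$, positively oriented. Fix $\kappa>0$ such that $\operatorname{Re}z\ge2\kappa$ on $\mathcal C$ and $|e^{-a^*t}|\le Ce^{-\kappa t}$ for $t\ge0$.

With $\underline t=h\lfloor t/h\rfloor$, define a $d_2\times(d_2+1)$ matrix and a vector in $\mathbb C^{d_2+1}$ by
\begin{align*}
R(\theta,z)&=\frac1{2\pi\mathrm i}\,c(\theta_2)(zI-\alpha(\theta))^{-1}\begin{pmatrix}K(\theta)&m_0\end{pmatrix},\\
U_t^n(z)&=\begin{pmatrix}\int_0^{\underline t}e^{-z(\underline t-\underline s)}\,dY_s\\ e^{-z\underline t}\end{pmatrix}.
\end{align*}
By \eqref{Cauchy}, $M_i^n(\theta)=\oint R(\theta,z)U_{t_i}^n(z)\,dz$. Substituting this in $\mathbb H_n^2$, we obtain
\[
G_n:=\frac1{t_n}\mathbb H_n^2=\Lambda[S_n],
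\]
where $S_n=(S_n^1,S_n^2)$ consists of the parameter-free statistics
\[
S_n^1(z)=\frac1{t_n}\int_0^{t_n}U_t^n(z)\,dY_t',\qquad
S_n^2(z,w)=\frac1{t_n}\int_0^{t_n}U_t^n(z)U_t^n(w)'\,dt,
\]
and $\Lambda$ is the deterministic linear map
\begin{equation}\label{Lambda}
\begin{split}
\Lambda[S](\theta)={}&\oint\Tr\{\Sigma(\theta_1)^{-1}R(\theta,z)S^1(z)\}\,dz\\
&-\frac12\oint\!\!\oint\Tr\{\Sigma(\theta_1)^{-1}R(\theta,z)S^2(z,w)R(\theta,w)'\}\,dz\,dw.
\end{split}
\end{equation}
The functions $R$ and $\Sigma^{-1}$ are continuous on $\overline\Theta\times\mathcal C$, and their first two $\theta$-derivatives are continuous on $\Theta\times\mathcal C$. Hence, for integrable $S$, we have $\Lambda[S]\in\mathcal E$ and
\[
\|\Lambda[S]\|_{\mathcal E}\le C\oint|S^1|\,|dz|+C\oint\!\!\oint|S^2|\,|dz|\,|dw|.
\]
For random $S$, Minkowski's inequality now gives
\begin{equation}\label{transfer}
S^1(z),\,S^2(z,w)=O_*(\rho)\quad\Longrightarrow\quad\|\Lambda[S]\|_{\mathcal E}=O_*(\rho).
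\end{equation}
We abbreviate the left-hand side to $S=O_*(\rho)$. This settles all questions of uniformity in $\theta$.

We next compare $S_n$ with a stationary counterpart. Enlarge the probability space and the filtration so as to extend $W=(W^1,W^2)$ to negative times by an independent Wiener process. For $t\in\mathbb R$, put
\begin{gather*}
\tilde X_t=\int_{-\infty}^te^{-a^*(t-s)}b^*\,dW_s^1,\qquad d\tilde Y_t=c^*\tilde X_t\,dt+\sigma^*dW_t^2,\\
u_t(z)=\int_{-\infty}^te^{-z(t-s)}\,d\tilde Y_s,\qquad \tilde U_t(z)=\begin{pmatrix}u_t(z)\\0\end{pmatrix}.
\end{gather*}
Since $\tilde X_t=O_*(1)$, \eqref{dY} also holds for $\tilde Y$, and so $\tilde U_t(z)=O_*(1)$. For real $T\ge1$, let
\[
\tilde S_T^1(z)=\frac1T\int_0^T\tilde U_t(z)\,d\tilde Y_t',\qquad
\tilde S_T^2(z,w)=\frac1T\int_0^T\tilde U_t(z)\tilde U_t(w)'\,dt.
\]
All stochastic integrands here are bounded in $L^2(dt\times dP)$ uniformly on $\mathcal C$. The stochastic Fubini theorem therefore gives versions measurable in $z$, and lets us exchange contour integrals with stochastic integrals.

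\begin{proposition}\label{approx}
$S_n-\tilde S_{t_n}=O_*(h^{1/2}+t_n^{-1})$.
\end{proposition}

\begin{proof}
For $t\ge0$ we have $X_t-\tilde X_t=e^{-a^*t}(X_0-\tilde X_0)=O_*(e^{-\kappa t})$. The last coordinate of $U_t^n(z)-\tilde U_t(z)$ is $O(e^{-\kappa t})$, and the upper block equals
\begin{align*}
&\int_0^t\bigl\{e^{-z(\underline t-\underline s)}1_{\{s<\underline t\}}-e^{-z(t-s)}\bigr\}\,dY_s\\
&\qquad+\int_0^te^{-z(t-s)}c^*(X_s-\tilde X_s)\,ds-e^{-zt}u_0(z).
\end{align*}
The expression in braces is bounded by $Che^{-\kappa(t-s)}$ for $s<\underline t$, and by $1$ on the remaining interval, whose length is at most $h$. By \eqref{dY} the first term is $O_*(h^{1/2})$. The other two are $O_*(e^{-\kappa t})$ because $\operatorname{Re}z\ge2\kappa$. Thus
\[
\delta_t(z):=U_t^n(z)-\tilde U_t(z)=O_*(h^{1/2}+e^{-\kappa t}),
\]
and in particular $U_t^n(z)=O_*(1)$. The claim follows on applying \eqref{BDG} and \eqref{dY} to
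\begin{align*}
t_n(S_n^1-\tilde S_{t_n}^1)&=\int_0^{t_n}\delta_t(z)\,dY_t'+\int_0^{t_n}\tilde U_t(z)(X_t-\tilde X_t)'{c^*}'\,dt,\\
t_n(S_n^2-\tilde S_{t_n}^2)&=\int_0^{t_n}\{\delta_t(z)U_t^n(w)'+\tilde U_t(z)\delta_t(w)'\}\,dt.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{ergodic}
The mean $S_\infty=E[\tilde S_T]$ is bounded and does not depend on $T$, and $\tilde S_T-S_\infty=O_*(T^{-1/2})$.
\end{proposition}

\begin{proof}
The column vector $V_t$ with blocks $\tilde X_t,u_t(z),u_t(w)$ is $O_*(1)$ and satisfies $dV_t=-AV_t\,dt+D\,dW_t$, where
\[
A=\begin{pmatrix}a^*&0&0\\-c^*&zI&0\\-c^*&0&wI\end{pmatrix},\qquad
D=\begin{pmatrix}b^*&0\\0&\sigma^*\\0&\sigma^*\end{pmatrix}.
\]
The matrix $A$ is positive stable, and $\mathcal L_A^{-1}$ is bounded on $\mathcal C\times\mathcal C$ by continuity. Put $Q_T=T^{-1}\int_0^TV_tV_t'\,dt$ and $N_T=\int_0^TV_t(D\,dW_t)'$. By \eqref{BDG}, $N_T=O_*(T^{1/2})$. It\^o's formula gives
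\[
\mathcal L_AQ_T=DD'+\frac1T\{V_0V_0'-V_TV_T'+N_T+N_T'\}=DD'+O_*(T^{-1/2}).
\]
Hence $Q_T=E[V_0V_0']+O_*(T^{-1/2})$. Apart from zero entries, $\tilde S_T^2$ is a block of $Q_T$, and $\tilde S_T^1$ is a block of $Q_T$ times ${c^*}'$ plus a block of the centred matrix $N_T/T$.
\end{proof}

To identify the limit and the law of the score, we use the stationary predictor
\begin{equation}\label{mu}
\mu_t(\theta)=\oint R(\theta,z)\tilde U_t(z)\,dz=\int_{-\infty}^tc(\theta_2)e^{-\alpha(\theta)(t-s)}K(\theta)\,d\tilde Y_s.
\end{equation}
The first expression shows that $\theta\mapsto\mu_t(\theta)$ is of class $C^2$ as a map from $\Theta$ to $L^2(P)$.

\begin{lemma}\label{innov}
The process $\overline W$ defined by $\overline W_0=0$ and
\begin{equation}\label{innov-eq}
d\tilde Y_t=\mu_t(\theta^*)\,dt+\sigma^*d\overline W_t
\end{equation}
is a two-sided Wiener process, and
\begin{equation}\label{MA}
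\begin{split}
\mu_t(\theta^*)&=\int_{-\infty}^t\Psi(t-s)\tau\,d\overline W_s,\\
\mu_t(\theta_1^*,\theta_2)&=\int_{-\infty}^t\Phi(\theta_2,t-s)\tau\,d\overline W_s.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $x_t=\int_{-\infty}^te^{-\alpha^*(t-s)}K^*d\tilde Y_s$, so that $\mu_t(\theta^*)=c^*x_t$, and let $\eta_t=\tilde X_t-x_t$. Both processes are bounded in $L^2$. From $\alpha^*=a^*+K^*c^*$ we get
\begin{gather*}
d\eta_t=-\alpha^*\eta_t\,dt+b^*dW_t^1-K^*\sigma^*dW_t^2,\\
d\overline W_t=dW_t^2+\tau'c^*\eta_t\,dt,\qquad
dx_t=-a^*x_t\,dt+K^*\sigma^*d\overline W_t.
\end{gather*}
Equation \eqref{ARE} reads $\mathcal L_{\alpha^*}\gamma^*=b^*{b^*}'+K^*\Sigma^*{K^*}'$, so $E[\eta_t\eta_t']=\gamma^*$. Since $K^*\sigma^*=\gamma^*{c^*}'\tau$, for $r<s\le t$ we have
\[
E[\eta_t(\overline W_s-\overline W_r)']=\int_r^se^{-\alpha^*(t-v)}\{-K^*\sigma^*+\gamma^*{c^*}'\tau\}\,dv=0.
\]
The increments of $W^2$ after time $s$ are also uncorrelated with $\overline W_s-\overline W_r$. Hence the continuous centred Gaussian process $\overline W$ has independent increments. Its quadratic variation is that of $W^2$, so it is a Wiener process by L\'evy's theorem.

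Solving the equation for $x$ gives the first formula in \eqref{MA}. For the second, insert \eqref{innov-eq} and the first formula in \eqref{mu}, exchange the two integrals, and use $K\sigma^*=\gamma_+c'\tau$ at $(\theta_1^*,\theta_2)$.
\end{proof}

We shall use the martingale central limit theorem in the following form \citep{vZ}. If $M$ is a continuous vector local martingale with $M_0=0$, and $\langle M\rangle_T/T$ tends in probability to a constant matrix $\Gamma$ as $T\to\infty$, then $M_T/\sqrt T\xrightarrow{d}N(0,\Gamma)$.

\begin{proof}[\bf Proof of Theorem \ref{main2}]
Put $\tilde G_T=\Lambda[\tilde S_T]$ and $G=\Lambda[S_\infty]$, so that $G(\theta)=E[\tilde G_T(\theta)]$. By \eqref{Lambda} and \eqref{mu},
\begin{equation}\label{Gtilde}
\tilde G_T(\theta)=\frac1T\int_0^T\mu_t(\theta)'\,\Sigma(\theta_1)^{-1}\Bigl\{d\tilde Y_t-\frac12\mu_t(\theta)\,dt\Bigr\}.
\end{equation}
In particular $G$ is real. We check the conditions of Lemma \ref{argmax} for $\vartheta^n=(\hat\theta_1^n,\hat\theta_2^n)$ and $r_n=\sqrt{t_n}$.

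\emph{Condition} (i). Let $\theta=(\theta_1^*,\theta_2)$. By \eqref{MA}, $\mu_t(\theta)$ is stationary, mean-square continuous, and adapted to the filtration of past increments of $\overline W$. Its integral against $\overline W$ is a limit of left Riemann sums, so it may be computed in this filtration, where it is a martingale. Inserting \eqref{innov-eq} in \eqref{Gtilde} and taking expectations gives
\[
G(\theta)=E\bigl[\mu_0(\theta)'\,{\Sigma^*}^{-1}\{\mu_0(\theta^*)-\tfrac12\mu_0(\theta)\}\bigr].
\]
Therefore, by \eqref{MA} and the It\^o isometry,
\begin{equation}\label{limit}
G(\theta)-G(\theta^*)=-\frac12E\bigl[|\tau'\{\mu_0(\theta)-\mu_0(\theta^*)\}|^2\bigr]=\mathbb Y_2(\theta_2),
\end{equation}
and (i) is [H4].

To identify $\Gamma$, let $\dot\mu_t$ be the $d_2\times q_2$ matrix $\partial_{\theta_2}\mu_t(\theta^*)$. By the isometry, $\theta_2\mapsto\Phi(\theta_2,\cdot)$ is differentiable in $L^2(ds)$, and this derivative agrees almost everywhere with the pointwise one. So the $k$-th column of $\dot\mu_t$ is $\int_{-\infty}^t\partial_k\Phi(\theta_2^*,t-s)\tau\,d\overline W_s$, and \eqref{limit} yields
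\[
-\partial_{\theta_2}^2G(\theta^*)=E[\dot\mu_0'\,{\Sigma^*}^{-1}\dot\mu_0]=\Gamma^2.
\]

\emph{Condition} (ii). Propositions \ref{approx} and \ref{ergodic} and \eqref{transfer} give
\begin{equation}\label{two}
\|G_n-\tilde G_{t_n}\|_{\mathcal E}=O_*(h^{1/2}+t_n^{-1}),\qquad
\|\tilde G_{t_n}-G\|_{\mathcal E}=O_*(t_n^{-1/2}).
\end{equation}
By [H1], $r_n(h^{1/2}+t_n^{-1})=\sqrt{nh^2}+t_n^{-1/2}\to0$. Moreover, $\hat\theta_1^n-\theta_1^*=O_*(n^{-1/2})$ by Theorem \ref{main1}, and $r_nn^{-1/2}=\sqrt h\to0$.

\emph{Condition} (iii). Differentiating \eqref{Lambda} under the contour integrals and using \eqref{mu} and \eqref{innov-eq}, we find
\[
T\,\partial_{\theta_2}\tilde G_T(\theta^*)=\int_0^T\dot\mu_t'\,{\Sigma^*}^{-1}\{d\tilde Y_t-\mu_t(\theta^*)\,dt\}=\int_0^T\dot\mu_t'\,\tau\,d\overline W_t.
\]
As above, this is a martingale in the filtration of $\overline W$. Its bracket divided by $T$ is $T^{-1}\int_0^T\dot\mu_t'\,{\Sigma^*}^{-1}\dot\mu_t\,dt$, whose $(k,l)$ entry equals
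\[
\oint\!\!\oint\Tr\{{\Sigma^*}^{-1}\partial_kR(\theta^*,z)\,\tilde S_T^2(z,w)\,\partial_lR(\theta^*,w)'\}\,dz\,dw.
\]
By Proposition \ref{ergodic}, this differs from its mean $\Gamma^2_{kl}$ by $O_*(T^{-1/2})$. Hence $\sqrt T\,\partial_{\theta_2}\tilde G_T(\theta^*)\xrightarrow{d}N(0,\Gamma^2)$. By the first bound in \eqref{two}, $r_n\partial_{\theta_2}G_n(\theta^*)$ has the same limit.

Lemma \ref{argmax} now gives the theorem.
\end{proof}

\section{One-dimensional case}\label{s5}
We close by checking the normalization in Remark \ref{corr}\,(3). Let $d_1=d_2=1$. Then \eqref{ARE} gives $\alpha=\sqrt{a^2+b^2c^2/\Sigma}$, and $cK=c^2\gamma_+/\Sigma=\alpha-a$. The Laplace transform of $\Phi(\theta_2,\cdot)/\Sigma^*$ at $\lambda>0$ is therefore
\[
\frac{\alpha-a}{\lambda+\alpha}\cdot\frac{\lambda+\alpha^*}{\lambda+a^*}.
\]
Write $\dot a$ and $\dot\alpha$ for the gradients in $\theta_2$ at $\theta^*$. The gradient of this transform at $\theta_2^*$ is $\dot\alpha/(\lambda+\alpha^*)-\dot a/(\lambda+a^*)$. Thus $\partial_{\theta_2}\Phi(\theta_2^*,s)=\Sigma^*(\dot\alpha e^{-\alpha^*s}-\dot ae^{-a^*s})$, and
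\[
\Gamma^2=\frac{\dot\alpha\dot\alpha'}{2\alpha^*}+\frac{\dot a\dot a'}{2a^*}-\frac{\dot\alpha\dot a'+\dot a\dot\alpha'}{\alpha^*+a^*}.
\]
This is the matrix in the one-dimensional theorem of \citet[Section 5]{K}.

\end{document}
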